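# The Small-Step Limit of Discrete Optimal Control with Gauss Variational Integrators and Periodic Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete optimal control is usually analysed under the assumption that a small time step produces small configuration increments. This article asks whether optimal trajectories obey that assumption. We study fixed-time point-to-point transfer with quadratic control cost, for analytic mechanical systems with bounded potential forces whose inertia is periodic in some angles and independent of the remaining, cyclic, coordinates. Angles are real variables and increments are not bounded. For the midpoint rule and the Gauss variational integrators of every order, we find the limit of the global optimal value as the step tends to zero. The result needs two nondegeneracy conditions on the inertia and an accessibility condition, and it excludes a borderline set of momentum data. The limit is the least effort compatible with the balance of cyclic momentum, whatever the end configurations. For the pendulum on a cart all conditions hold, and the discrete cost of every rest-to-rest manoeuvre tends to zero. In contrast, the first-order rectangle rule, or a small fixed bound on the increments, recovers the true value whenever a regular control attains it.

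## I. INTRODUCTION

To steer a mechanical system with least effort, one can replace its equations of motion by a variational integrator [2] and minimise over the discrete trajectories [3]. Nair and Banavar [1] formulate this problem for interconnected mechanical systems and an arbitrary discrete Lagrangian. Their optimality conditions rest on a *key assumption*: when the time step is small, each configuration increment is close to the identity. The discrete equations are implicit, however, and the minimisation ranges over all their solutions. Do the optimal ones satisfy the assumption? If not, what does the discrete problem approximate?

Existing convergence theory does not settle this. The theorem of [3], which builds on [5], is local around a continuous solution. That of [4] assumes Lipschitz vector fields and a convergent scheme, whereas configuration-dependent inertia produces forces quadratic in the momentum. For locally Lipschitz equations, spurious equilibria of numerical methods can persist for arbitrarily small steps while becoming unbounded [6]. In optimal control, spurious local minima on a fixed mesh are studied in [7], and [8] treats a problem in which quadrature creates local minima while the global minima still converge. Global values are of practical interest, since certifiably global trajectory optimisers are now available [9], [10].

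In this article we compute the limit of the global value for the midpoint rule and all higher Gauss schemes, with any number of degrees of freedom. Under the hypotheses of Sections III and IV, the only part of the dynamics that constrains the limit is the balance of momentum conjugate to the cyclic coordinates. The reason is that the integrator has unforced solutions which, in a fixed number of steps, join a dense set of pairs of configurations and reset all other momenta at will. We know of no earlier result that identifies this limit, or that shows the failure of convergence for these benchmark systems. Our construction borrows from the anti-integrable limit of Aubry and Abramovici [11] the idea of pinning a discrete orbit at critical points of a periodic function. Here that function is the inertia.

Section II recalls the integrators, and Section III describes the systems. Section IV poses the problem and states the results. Sections V and VI apply them to the pendulum on a cart and the two-link arm, and Section VII concludes. Proofs are in the appendix.

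## II. VARIATIONAL INTEGRATORS

Consider the Lagrangian $\mathcal L=\frac12\dot q^TM(q)\dot q-V(q)$ with control force $Bu$, where $B$ is a constant matrix. The state is $x=(q,\mu)$ with $\mu=M\dot q$. As in the examples of [1], angles are treated as real variables.

A *scheme* is a Runge–Kutta tableau $(A,b)$ with $s$ stages, $b_i>0$ and $\sum b_i=1$. Given a step $h$ and stage controls $u_{ki}$, one step of the integrator makes

$$h\sum_i b_i\big[\mathcal L(Q_i,v_i)+Q_i\cdot Bu_{ki}\big]+\mu_k\cdot q_k-\mu_{k+1}\cdot q_{k+1}\tag{1}$$

stationary with respect to $q_k$ and the stage velocities $v_i$, where $Q_i$ and $q_{k+1}$ are given by (2a) below [2], [4]. With $F_i=\partial_q\mathcal L(Q_i,v_i)+Bu_{ki}$, the discrete Hamilton's equations are

$$Q_i=q_k+h\sum_j a_{ij}v_j,\qquad q_{k+1}=q_k+h\sum_i b_iv_i,\tag{2a}$$

$$\mu_{k+1}=\mu_k+h\sum_i b_iF_i,\tag{2b}$$

$$b_jM(Q_j)v_j=b_j\mu_{k+1}-h\sum_i b_ia_{ij}F_i.\tag{2c}$$

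The *rectangle rule* has $s=1$ and $A=0$. The discrete Lagrangians written out in the examples of [1] are of this kind, although they are called trapezoidal there. The substitution $\mu_k\mapsto\mu_k-\frac h2Bu_k$ turns the discrete equations of those examples into (2).

The *Gauss scheme* with $s$ stages has order $2s$, and for $s=1$ it is the midpoint rule. We use only that its weights are positive, that $A$ is invertible, and that it is symmetric [12]:

$$b_i=b_{s+1-i},\qquad a_{ij}+a_{s+1-i,\,s+1-j}=b_j.\tag{3}$$

## III. INTERCONNECTED MECHANICAL SYSTEMS

Let $q=(\xi,\theta)\in\mathbb R^d\times\mathbb R^n$, with $d\ge0$ and $n\ge1$. We call $\xi$ the cyclic coordinates and $\theta$ the shape. Throughout, $M=M(\theta)$ is analytic, positive definite and $2\pi$-periodic in each angle. The potential $V(\xi,\theta)$ is analytic with bounded gradient, and it may depend on $\xi$. Completing the square gives

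$$\dot q^TM\dot q=(\dot\xi+\mathcal C\dot\theta)^T\,\mathbb I\,(\dot\xi+\mathcal C\dot\theta)+\dot\theta^TK\dot\theta .$$

Here $\mathbb I(\theta)$ is the locked inertia, $\mathcal C(\theta)$ the mechanical connection and $K(\theta)$ the shape inertia.

Let $p$ be the $\xi$-component of $\mu$, and let $B_\xi$ consist of the first $d$ rows of $B$. Then

$$\dot p=B_\xi u-\partial_\xi V.\tag{4}$$

In the setting of [1], $B$ is the inclusion of the actuated coordinates, which may be cyclic or shape coordinates.

We impose two conditions on the inertia.

**(H1)** For some $e\in\mathbb R^n$, the function $k_e(\theta)=e^TK(\theta)e$ has a nondegenerate critical point $\theta^*$ which is a local maximum or satisfies $DK(\theta^*)=0$.

**(H2)** There is no nonzero row vector $\lambda$ for which $\lambda\,\mathcal C(\theta)$ is constant.

Condition (H1) holds whenever some $k_e$ is a Morse function. For $n=1$ it asks only for a nondegenerate critical point of $K$. Condition (H2) is void when $d=0$.

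## IV. DISCRETE OPTIMAL CONTROL PROBLEM

Fix $T>0$ and states $x^0,x^f$ with cyclic momenta $p^0,p^f$. Let $J$ be the infimum of $\frac12\int_0^T|u|^2dt$ over the $L^2$ controls that steer $x^0$ to $x^f$. For $h=T/N$, let

$$J_h=\inf\Big\{\frac h2\sum_{k=0}^{N-1}\sum_i b_i|u_{ki}|^2\ :\ (2)\text{ holds},\ x_0=x^0,\ x_N=x^f\Big\}.\tag{5}$$

An empty infimum is $+\infty$.

An *arc* is a controlled trajectory of the continuous system. It is *regular* if the derivative of its final state with respect to the control is onto. Our accessibility condition is the following.

**(H3)** For every $\tau>0$, some regular arc of duration $\tau$ starts at $x^0$, and some regular arc of duration $\tau$ ends at $x^f$.

This holds under full actuation. It also holds if $x^0$ and $x^f$ are equilibria with controllable linearisations.

Let $\mathcal P\subset\mathbb R^d$ be the closed convex hull of all values of $-\partial_\xi V$, and put $\bar r=(p^f-p^0)/T$. We now state the results, leaving their proofs to the appendix.

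### Limit of the Optimal Value

**Theorem 1.** *Use a Gauss scheme with any number of stages. Assume (H1)–(H3), and suppose that $\bar r$ is not on the boundary of $\mathcal P+\operatorname{ran}B_\xi$. Then*

$$\lim_{h\to0}J_h=J_\infty:=\inf\Big\{\frac T2|w|^2\ :\ \bar r-B_\xi w\in\mathcal P\Big\}.\tag{6}$$

The restriction on $\bar r$ is void if $B_\xi$ is onto. If $d=0$, the limit is zero.

Formula (6) is the cost of satisfying (4) when the configuration may be chosen freely at each instant. It does not involve the inertia, the end configurations, the shape momenta or the order of the scheme.

Neither (H1) nor (H2) can simply be dropped. Take $V=0$ and full actuation, with either $d=0$ and constant $M$, or $\mathcal C=0$ and constant $\mathbb I$. Some coordinate is then a double integrator, and the discrete cost of moving it from rest to rest stays bounded away from zero.

### Validity of the Key Assumption

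**Theorem 2.** *Use either the rectangle rule, or any scheme with the constraints $h|v_i|\le\rho$ added to (5) at every stage. Here $\rho>0$ is a sufficiently small constant depending only on the system and the scheme. Then, as $h\to0$:*

1. *feasible trajectories of bounded cost have bounded stage velocities, so their increments are $O(h)$;*
2. *$\liminf J_h\ge J$;*
3. *$J_h\to J$ if $J=\infty$ or if some optimal arc is regular.*

The key assumption is thus justified for the rectangle rule. For the unconstrained Gauss problem, suppose that Theorem 1 applies and $J_\infty<c<J$. For small $h$, trajectories of cost at most $c$ exist. By Theorem 2, each of them has a stage with $h|v_i|>\rho$. So the key assumption fails for all nearly optimal trajectories.

## V. EXAMPLE: Inverted Pendulum on a Cart

Let $\xi$ be the position of the cart and $\theta$ the angle from the upward vertical. The control is the force on the cart. With the masses $m_b,m_c$ and length $l$ of [1], put $m_t=m_b+m_c$ and $\kappa=m_b/m_t$. Then

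$$\mathbb I=m_t,\qquad \mathcal C=-\kappa l\cos\theta,\qquad K=m_bl^2(1-\kappa\cos^2\theta),\qquad V=m_bgl\cos\theta .$$

Condition (H1) holds at $\theta^*=0$, and (H2) is clear. Proposition 5 in the appendix shows that every unforced arc is regular, which gives (H3). Since $\mathcal P=\{0\}$ and $B_\xi=1$, every Gauss scheme satisfies

$$\lim_{h\to0}J_h=\frac{(p^f-p^0)^2}{2T}$$

for all parameters, horizons and boundary data. In particular, swinging the pendulum up and moving the cart any distance cost nothing in the limit.

The true cost is different. The horizontal position of the centre of mass, $z=\xi-\kappa l\sin\theta$, obeys $m_t\ddot z=u$. A rest-to-rest transfer therefore has $J\ge6m_t^2(z^f-z^0)^2/T^3$. For both test cases of [1], this gives $J>8\times10^{-3}$ in SI units.

Proposition 5 also shows that every arc ending at an equilibrium is regular. In those two cases, therefore, the rectangle rule gives $J_h\to J$, while the midpoint rule gives $J_h\to0$.

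Working on $G=\mathbb R\times S^1$ does not by itself remove free transfers. Let $\mathcal L_d(g,f)$ be any $C^1$ discrete Lagrangian on $G\times G$, in the notation of [1], with the mirror symmetry $(g,f)\mapsto(g^{-1},f^{-1})$. The points with $g,f\in\{(0,0),(0,\pi)\}$ are fixed by this map, whose derivative there is $-\mathrm{Id}$. Hence $d\mathcal L_d$ vanishes at them. A single half turn then takes the pendulum from hanging rest to upright rest with no force.

## VI. EXAMPLE: Two-Link Arm

Let $\xi$ be the shoulder angle and $\theta$ the elbow angle of an arm in a vertical plane. Then

$$M=\begin{pmatrix}I_1+I_2+2I_3\cos\theta& I_2+I_3\cos\theta\\ I_2+I_3\cos\theta& I_2\end{pmatrix},\qquad V=g_1\sin\xi+g_2\sin(\xi+\theta),$$

with positive constants and $I_1I_2>I_3^2$.

The shape inertia $K=(I_1I_2-I_3^2\cos^2\theta)/M_{11}$ has a nondegenerate minimum at $\theta=0$, so (H1) holds. The connection $\mathcal C=M_{12}/M_{11}$ is nonconstant when $I_1\ne I_2$, which we assume. Here $\mathcal P=[-g_1-g_2,\ g_1+g_2]$.

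With both joints actuated, Theorem 1 gives, for all boundary data,

$$\lim_{h\to0}J_h=\frac1{2T}\Big(|p^f-p^0|-(g_1+g_2)T\Big)_+^2 .$$

With one actuated joint, as in the Acrobot or the Pendubot, it gives $J_h\to0$ for every transfer between equilibria with controllable linearisations.

## VII. Conclusion

We determined the small-step limit of the discrete optimal value for Gauss variational integrators, under (H1)–(H3) and away from borderline momentum data. The limit retains the balance of cyclic momentum and nothing else of the dynamics. The spurious trajectories that we construct wind many times within a step, and a small fixed bound on the increments excludes them. Local convergence theorems are unaffected, but a global solver should impose the key assumption as a constraint.

We have not obtained a rate in (6). The limit for schemes with a node at an end of the step, such as the trapezoidal, Lobatto and Radau rules, is not determined here. Neither is the limit on nonabelian groups.

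## VIII. APPENDIX

### Steps with bounded velocities

The arguments of this subsection are of a standard kind and apply to any scheme. Write the continuous equations as $\dot x=f(x)+(0,Bu)$. The kinetic energy $E$ satisfies $|\dot E|\le c\sqrt E\,(1+|u|)$. So arcs exist on every bounded interval, and they are bounded in terms of one end state and $\|u\|_{L^2}$.

Let $u^h$ be the step function equal to $u_{ki}$ on a subinterval of length $hb_i$ of the $k$th step. The discrete cost is $\frac12\|u^h\|_{L^2}^2$. Put $|u_k|=\max_i|u_{ki}|$. Bounded cost implies $h|u_k|=O(h^{1/2})$.

Consider a step with bounded stage velocities, one end state in a bounded set, and $h|u_k|\le1$. By (2), the differences $Q_i-q_k$, $\mu_{k+1}-\mu_k$ and $v_i-M(q_k)^{-1}\mu_k$ are $O(h(1+|u_k|))$. Substituting these estimates into (2a) and (2b) gives

$$x_{k+1}-x_k=hf(x_k)+h\Big(0,\ B\sum_i b_iu_{ki}\Big)+O\big(h^2(1+|u_k|)\big).$$

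The same holds with $f(x_{k+1})$ in place of $f(x_k)$. Arcs with control $u^h$ satisfy both relations too. For bounded cost the remainders sum to $O(h)$. The discrete Gronwall inequality, with induction over the steps, yields the following.

**Tracking estimate.** A discrete trajectory of bounded cost stays within $O(h)$ of the arc with control $u^h$ and the same initial state, provided there is a uniform velocity bound for steps that start within distance 1 of that arc. The same holds backwards, for the arc with the same final state and steps that end within distance 1 of it.

**Proposition 1.** *Let a regular arc with control $u$ join $x$ to $x'$ in time $\tau$. Suppose $x_h\to x$, $x_h'\to x'$ and $hN_h\to\tau$. For small $h$ there are $N_h$-step trajectories from $x_h$ to $x_h'$, with bounded stage velocities, whose costs have upper limit at most $\frac12\|u\|^2$.*

*Proof.* Choose controls $w_1,\dots,w_{2(d+n)}$ such that the final state $\mathcal E(\nu)$ produced by $u_\nu=u+\sum\nu_jw_j$ is a local diffeomorphism at $\nu=0$. Extend all controls by zero. In each step, give every stage the mean value of $u_\nu$ over that step.

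Eliminate $\mu_{k+1}$ from (2c). At $h=0$ and $hu_{ki}=0$, the resulting equations have the nondegenerate solution $v_i=M(q_k)^{-1}\mu_k$. For bounded states and small $h$, the implicit function theorem gives a continuous branch of solutions with bounded velocities.

Follow this branch from $x_h$. By the tracking estimate, the final state $\mathcal E_h(\nu)$ is defined and continuous for $|\nu|\le1$, and it converges uniformly to $\mathcal E(\nu)$. On every sufficiently small ball about $0$, the map $\mathcal E-x'$ has degree $\pm1$. Hence $\mathcal E_h(\nu_h)=x_h'$ for some $\nu_h\to0$. The cost is at most $\frac12\|u_{\nu_h}\|^2$. ∎

*Proof of Theorem 2.* Put $|v|=\max_i|v_i|$. For the rectangle rule, (2c) reads $M(q_k)v=\mu_{k+1}$. For a general scheme, it gives

$$|v|\le c\big(|\mu_{k+1}|+h|v|^2+h+h|u_k|\big),$$

and the quadratic term is absorbed when $h|v|\le\rho\le1/(2c)$. In both cases, a bound on $\mu_{k+1}$ bounds $v$. The backward tracking estimate from $x^f$ then proves (1).

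It also shows that the arc with control $u^h$ ending at $x^f$ starts within $O(h)$ of $x^0$. These arcs are bounded in $H^1$. Along a subsequence they converge uniformly and their controls converge weakly, so the limit control steers $x^0$ to $x^f$. Lower semicontinuity of the norm gives (2). Proposition 1 gives (3). ∎

### Paths and jumps

From now on the scheme is a Gauss scheme. An *$m$-step path* consists of an initial shape and displacements $W_1,\dots,W_{ms}\in\mathbb R^n$. Its stage points $\Theta_\ell$ and its successive shapes are given by (2a), with $W_i$ in place of $hv_i$. Extend the weights $b_\ell$ periodically. The *action* and the *shift* of the path are

$$S=\frac12\sum_\ell b_\ell W_\ell^TK(\Theta_\ell)W_\ell,\qquad \sigma=-\sum_\ell b_\ell\,\mathcal C(\Theta_\ell)W_\ell .$$

Paths have three elementary properties.

**(P1)** The initial shape and the stage points can be prescribed freely, and they determine the path linearly. For one step from $\theta$ to $\theta'$,

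$$W=A^{-1}(\Theta-\mathbf 1\theta),\qquad\theta'=R\theta+\sum_i\beta_i\Theta_i,$$

where $\beta^T=b^TA^{-1}\ne0$ and $R=1-\beta^T\mathbf 1$.

**(P2)** The *reversed* path starts at the final shape and uses the displacements $-W_\ell$ in the opposite order. By (3), it has the same stage points in the opposite order. It therefore has the same action and the opposite shift. Reversing a step whose stage points are all zero shows that $R^2=1$.

**(P3)** Translation by $2\pi\mathbb Z^n$ preserves $S$ and $\sigma$.

A *jump* is a nondegenerate critical point of $S$ among all paths with the same number of steps, both ends being free. If it runs from $\theta$ to $\theta'$, we say that it *joins* $(\xi,\theta)$ to $(\xi+\sigma,\theta')$, for every $\xi$.

**Proposition 2.** *Let $x,x'$ be states with the same $p$, whose configurations are joined by an $m$-step jump. For small $h$ there is an unforced $m$-step solution of (2) from $x+O(h)$ to $x'+O(h)$.*

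*Proof.* Write $hv_\ell=(\Xi_\ell,W_\ell)$ and $Z_\ell=\Xi_\ell+\mathcal C(\Theta_\ell)W_\ell$. Summing (1) over $m$ unforced steps and multiplying by $h$ gives

$$S+\frac12\sum b_\ell Z_\ell^T\,\mathbb I(\Theta_\ell)Z_\ell-h^2\sum b_\ell V(Q_\ell)+h(\mu_0\cdot q_0-\mu_m\cdot q_m).$$

Its critical points with respect to $q_0$ and all velocities solve (2), the intermediate momenta being defined by (2b).

Take $\xi_0$ and the shape part of $\mu_0$ from $x$, and take $\mu_m$ from $x'$. Regard the expression as a function of the path and the $Z_\ell$. At $h=0$, the jump together with $Z=0$ is a nondegenerate critical point. It therefore persists, changing by $O(h)$. The remaining condition, stationarity in $\xi_0$, is met by setting $p_0=p_m+h\sum b_\ell\,\partial_\xi V(Q_\ell)$. ∎

The shape momenta of $x$ and $x'$ are arbitrary in this statement.

### Density of jumps

A *link* is a one-step path that is a nondegenerate critical point of $S$ among one-step paths with the same two ends. For $s=1$, every step is a link. A *chain* is a finite concatenation of links.

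**Proposition 3.** *Assume (H1). For every chain, there are jumps whose initial shape, final shape and shift are arbitrarily close to those of the chain.*

*Proof.* We build a path that acts as a stiff spring with a prescribed rest position. We then insert one such path at each vertex of the chain.

Put $K_*=K(\theta^*)$ and $H=D^2k_e(\theta^*)$. Define the matrix $P$ by $\eta^TPw=e^T(DK(\theta^*)\eta)\,w$. By (H1), $H$ is invertible, and either $H<0$ or $P=0$. Hence

$$K_*-2P^TH^{-1}P>0.\tag{7}$$

*Step 1: a block.* Let $\epsilon_\ell=1$ for $1\le\ell\le2s$ and $\epsilon_\ell=-1$ for $2s<\ell\le4s$. Write $\bar\ell=4s+1-\ell$. The four-step path from $0$ with displacements $\epsilon_\ell e$ is its own reverse, so its stage points satisfy $U_\ell=U_{\bar\ell}$.

Choose points $L_\ell^t=L_{\bar\ell}^t\in\theta^*+2\pi\mathbb Z^n$ with $L^t_\ell-tU_\ell$ bounded. Let $t\to\infty$ along a sequence on which these differences converge. The *block* $\mathcal B_t(\theta,\eta)$ is the four-step path with initial shape $\theta$ and stage points $L^t_\ell+\eta_\ell/t$. Denote its successive shapes by $\theta_0=\theta,\theta_1,\dots,\theta_4$.

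When $\eta=0$, (P1) and (P2) show that the last two steps retrace the first two. In general, therefore, $\theta_4-\theta$ is a fixed linear function of $\eta/t$.

By (P1), the displacements are $W_\ell=\epsilon_\ell te+w_\ell$. Here $w_\ell$ is affine in $(\theta,\eta)$ and converges to an affine function $w_\ell(\theta)$ of $\theta$ alone. The linear part of $w_\ell(\theta)$ is $\pm\alpha_i\theta$, where $\alpha=A^{-1}\mathbf 1\neq0$ and $i$ is the index of the stage within its step.

Since $Dk_e(\theta^*)=0$, Taylor expansion gives

$$\tfrac12W_\ell^TK(\Theta_\ell)W_\ell=\tfrac12t^2k_e(\theta^*)+t\epsilon_\ell\,e^TK_*w_\ell+\tfrac14\eta_\ell^TH\eta_\ell+\epsilon_\ell\,\eta_\ell^TPw_\ell+\tfrac12w_\ell^TK_*w_\ell+O(1/t),$$

in $C^2$ on bounded sets of $(\theta,\eta)$. To handle the term of order $t$, note that

$$\sum b_\ell\epsilon_\ell w_\ell=(\theta_2-\theta_0)-(\theta_4-\theta_2)-4te .$$

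Because $R^2=1$, the right side does not depend on $\theta$. So the terms of order $t$ sum to a constant depending on $t$, plus a fixed linear form $\chi(\eta)$. After subtracting a constant, $S(\mathcal B_t)$ thus converges locally in $C^2$ to

$$\mathcal Q(\theta,\eta)=\chi(\eta)+\sum_\ell b_\ell\Big[\tfrac14\eta_\ell^TH\eta_\ell+\epsilon_\ell\,\eta_\ell^TPw_\ell(\theta)+\tfrac12w_\ell(\theta)^TK_*w_\ell(\theta)\Big].$$

For each $\theta$, this has a unique critical point $\eta(\theta)$ in $\eta$, which is nondegenerate. The critical value is a quadratic polynomial in $\theta$ with Hessian

$$\Lambda=4\Big(\sum_i b_i\alpha_i^2\Big)\big(K_*-2P^TH^{-1}P\big).$$

By (7), $\Lambda>0$. Writing $|y|_\Lambda^2=y^T\Lambda y$, the critical value is $\frac12|\theta-\bar\theta|_\Lambda^2$ plus a constant, for some $\bar\theta$.

The reverse of $\mathcal B_t(\theta,\eta)$ is $\mathcal B_t(\theta+O(1/t),\bar\eta)$, where $\bar\eta_\ell=\eta_{\bar\ell}$. Hence $\mathcal Q(\theta,\bar\eta)=\mathcal Q(\theta,\eta)$. By uniqueness, $\eta_\ell(\theta)=\eta_{\bar\ell}(\theta)$. The shift of the block is

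$$-\mathcal C(\theta^*)(\theta_4-\theta_0)-\sum b_\ell\epsilon_\ell\,\big(D\mathcal C(\theta^*)\eta_\ell\big)e+O(1/t).$$

Since $\epsilon_{\bar\ell}=-\epsilon_\ell$ and $b_{\bar\ell}=b_\ell$, its limit vanishes at $\eta=\eta(\theta)$.

*Step 2: an anchor.* Concatenate $m$ blocks, each with its own variables $\eta$. Translate the points $L^t_\ell$ of one block by $2\pi\nu$, with $\nu\in\mathbb Z^n$. Call the resulting path an *anchor*.

If the anchor starts at $\vartheta$, every block starts and ends at $\vartheta+O(1/t)$. By (P3), the translated block has limit action $\mathcal Q(\vartheta-2\pi\nu,\eta)$. Let $t\to\infty$ and eliminate all the variables $\eta$. Up to a constant, the action of the anchor becomes

$$\frac m2\,\Big|\vartheta-\bar\theta-\frac{2\pi\nu}m\Big|_\Lambda^2,$$

and its shift becomes zero. By the choice of $\nu$, the centre $\bar\theta+2\pi\nu/m$ can be placed within $O(1/m)$ of any given shape.

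*Step 3: assembly.* Let the chain have vertices $\theta^{(0)},\dots,\theta^{(r)}$. Its $j$th link persists when the ends move slightly, with a smooth action $S_j$ and a smooth shift. At each vertex insert an anchor whose centre $\theta^{(j)}_m$ tends to $\theta^{(j)}$ as $m\to\infty$.

Consider all paths with $4m(r+1)+r$ steps. They have the following affine coordinates:

- the initial shapes $\vartheta_j$ of the anchors;
- the variables $\eta$ of all the blocks;
- for each link, the $(s-1)n$ parameters left free by its two ends.

For fixed $m$, the action minus a constant converges locally in $C^2$ as $t\to\infty$. In the limit function, eliminate the variables $\eta$ and the link parameters at their nondegenerate critical points. What remains is a constant plus

$$\frac m2\sum_{j=0}^r\big|\vartheta_j-\theta^{(j)}_m\big|_\Lambda^2+\sum_{j=1}^rS_j(\vartheta_{j-1},\vartheta_j).$$

Divide by $m$ and let $m\to\infty$. This function converges in $C^2$, near the vertices, to $\frac12\sum|\vartheta_j-\theta^{(j)}|_\Lambda^2$. So for large $m$ it has a nondegenerate critical point as close to the vertices as we wish.

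Fix such an $m$. By taking Schur complements, the corresponding critical point of the full limit function is nondegenerate. It persists for large $t$ and gives a jump. As $t\to\infty$, the ends of this jump tend to $\vartheta_0$ and $\vartheta_r$, and its shift tends to the sum of the shifts of the slightly moved links. ∎

**Proposition 4.** *Assume (H1) and (H2). The shifts of the chains between any two given shapes are dense in $\mathbb R^d$.*

*Proof.* A constant step is a link, because the Hessian of $S$ there is positive definite in the displacements. By the implicit function theorem and periodicity, there is $\delta_0>0$ such that shapes at distance at most $\delta_0$ are connected by a *short link*. It depends continuously on its ends and has uniformly bounded shift. Thus any two shapes are connected by a chain.

By (P2), the shifts of closed chains based at $0$ form a subgroup $\Gamma$ of $\mathbb R^d$. It suffices to prove that $\Gamma$ is dense. If it is not, there is a row vector $\lambda\ne0$ with $\lambda\Gamma\subset\mathbb Z$. We show that $\lambda\mathcal C$ is then constant.

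Fix signs $\omega\in\{\pm1\}^s$. Choose $L_i^t\in\theta^*+2\pi\mathbb Z^n$ at bounded distance from $t(A\omega)_ie$. Consider the step from $0$ with stage points $L_i^t+y_i$. Its displacements are $t\omega_ie+O(1)$. It ends at $\theta_t+\delta$, where $\theta_t=\sum\beta_iL_i^t$ and $\delta=\sum\beta_iy_i$. Locally in $C^2$,

$$t^{-2}S\longrightarrow\frac12\sum b_i\,k_e(\theta^*+y_i).$$

On the subspace $\delta=0$, the limit has a critical point at $y=0$. Its Hessian is the tensor product of $H$ with a positive definite form, so the critical point is nondegenerate.

After decreasing $\delta_0$, we obtain nondegenerate constrained critical points $y(\delta)$ for $|\delta|\le\delta_0$. They do not depend on $\omega$, and

$$y_i(\delta)=\frac{\beta_i/b_i}{\sum_j\beta_j^2/b_j}\,\delta+O(|\delta|^2).\tag{8}$$

For large $t$ they persist as a continuous family of links. The shifts $\sigma_t(\delta)$ of these links satisfy, uniformly in $\delta$,

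$$t^{-1}\sigma_t(\delta)\longrightarrow-\sum_i b_i\omega_i\,\mathcal C\big(\theta^*+y_i(\delta)\big)e .$$

Close each link by the short link from $\theta_t+\delta$ to $\theta_t$, followed by a fixed chain from $\theta_t$ to $0$. Applying $\lambda$ to the total shift gives an integer that is continuous in $\delta$, hence constant. So the oscillation of $\lambda\sigma_t(\delta)$ in $\delta$ is bounded independently of $t$.

Dividing by $t$, we find that $\sum b_i\omega_i\,\lambda\mathcal C(\theta^*+y_i(\delta))e$ is constant in $\delta$. This holds for every choice of signs, so each term is constant. Take $i$ with $\beta_i\neq0$. By (8), $\lambda\mathcal C(\theta)e$ is constant near $\theta^*$, and by analyticity it is constant everywhere.

Finally, (H1) remains true for all vectors near $e$, with a nearby critical point. These vectors span $\mathbb R^n$. Thus $\lambda\mathcal C$ is constant, contradicting (H2). ∎

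By Propositions 3 and 4, **the pairs of configurations joined by jumps are dense in $\mathbb R^{d+n}\times\mathbb R^{d+n}$.**

### Proof of Theorem 1

*Lower bound.* Summing the $\xi$-component of (2b) gives

$$p^f-p^0=h\sum_{k,i}b_i\big(B_\xi u_{ki}-\partial_\xi V(Q_{ki})\big).$$

So the mean $w$ of $u^h$ satisfies $\bar r-B_\xi w\in\mathcal P$. Jensen's inequality gives $J_h\ge J_\infty$ for every $h$. It remains to prove the upper bound when $\bar r$ is interior to $\mathcal P+\operatorname{ran}B_\xi$.

*Joining arcs.* An *itinerary* is a finite list of arcs of total duration $T$, beginning at $x^0$ and ending at $x^f$, such that $p$ is continuous at each junction. The other state variables may change arbitrarily at the junctions. We claim that the cost of any itinerary of regular arcs is an upper bound for $\limsup J_h$.

By the implicit function theorem, both end states of a regular arc can be moved slightly and independently. This requires only a small change of control, and the arc stays regular. By the density of jumps, we may therefore arrange that the two configurations at each junction are joined by a jump, with an arbitrarily small change in cost.

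Realise these jumps by Proposition 2. They use a fixed number of unforced steps. Share the remaining steps among the arcs in asymptotic proportion to their durations. Proposition 1 then connects $x^0$, the ends of the discrete jumps, and $x^f$ exactly. This proves the claim.

*Density of regular arcs* (compare [13]). Given any arc, join its initial state and control by a line segment to those of a regular arc of the same duration, supplied by (H3). A suitable minor of the derivative of the final state is analytic along this segment and is nonzero at one end. Its zeros are therefore isolated, so every arc can be approximated by regular arcs. If the given arc starts at $x^0$, the approximations can start there too. Running time backwards gives the same conclusion for arcs ending at $x^f$.

*A cheap itinerary.* The function

$$\Phi(r)=\inf\{\tfrac12|w|^2:\ r-B_\xi w\in\mathcal P\}$$

is convex and finite near $\bar r$, hence continuous there. Also $J_\infty=T\Phi(\bar r)$.

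Fix $\varepsilon>0$. By approximating unforced arcs of a short duration $\tau$, choose a regular first arc from $x^0$ and a regular last arc to $x^f$, each of cost less than $\varepsilon$. Let $p'$ and $p''$ be their cyclic momenta at the inner ends, and put $T'=T-2\tau$. We can make $r'=(p''-p')/T'$ as close to $\bar r$ as we wish. Thus we may choose $w$ with

$$r'-B_\xi w\in\mathcal P,\qquad \tfrac12|w|^2<\Phi(\bar r)+\varepsilon .$$

Choose $\gamma>0$ such that the last arc can be restarted with any $p$ within $3\gamma$ of $p''$, while staying regular and of cost less than $\varepsilon$. By the definition of $\mathcal P$, there is a finite list of configurations over which the average of $-\partial_\xi V$ is within $\gamma/T$ of $r'-B_\xi w$.

Fill the time $T'$ with $k$ arcs of equal duration and constant control $w$, cycling through this list. Each arc starts at the next listed configuration, with zero shape momentum and with the value of $p$ reached by its predecessor. By (4), $p$ stays bounded independently of $k$. Each arc therefore stays within $O(1/k)$ of its initial configuration. For large $k$, equation (4) shows that the final value of $p$ is within $2\gamma$ of $p''$.

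Now make these $k$ arcs regular, one after another. Replace the current arc by a nearby regular one. Move the end of its predecessor, which is already regular, to keep $p$ continuous, and restart the later middle arcs from the new value of $p$. All these changes can be made arbitrarily small. Finally, adjust the start of the last arc.

We obtain an itinerary of regular arcs of cost at most $T(\Phi(\bar r)+\varepsilon)+3\varepsilon$. Letting $\varepsilon\to0$ gives $\limsup J_h\le J_\infty$. ∎

### Regular arcs of the pendulum on a cart

**Proposition 5.** *An arc of the pendulum on a cart is regular if it is unforced, or if $\sin\theta=\dot\theta=0$ at some instant.*

*Proof.* The equations of motion are $m_t\ddot z=u$ and $l\ddot\theta=g\sin\theta+\ddot\xi\cos\theta$.

If an arc is not regular, a nonzero solution of the adjoint equation annihilates the input direction. The symplectic form converts it into a nonzero solution of the linearised equations with $\delta u=0$ and $\delta\xi\equiv0$. Its component $\zeta=\delta\theta$ is not identically zero, and it satisfies

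$$\frac{d^2}{dt^2}(\zeta\cos\theta)=0,\qquad l\ddot\zeta=(g\cos\theta-\ddot\xi\sin\theta)\,\zeta .\tag{9}$$

Eliminating $\ddot\zeta$ and $\ddot\xi$ gives, almost everywhere,

$$2\sin\theta\,\big(\ddot\theta\zeta+\dot\theta\dot\zeta\big)=\big(g/l-\dot\theta^2\cos\theta\big)\zeta .\tag{10}$$

Suppose that $\sin\theta=\dot\theta=0$ at $t_0$. Then $\sin\theta=o(|t-t_0|)$. By the second equation in (9), $\zeta$ has at most a simple zero at $t_0$, so $\dot\zeta/\zeta=O(1/|t-t_0|)$. Dividing (10) by $\zeta$ shows that $2\ddot\theta\sin\theta\to g/l$. Hence $|\ddot\theta|\ge1/|t-t_0|$ near $t_0$, which contradicts $\ddot\theta\in L^2$.

Suppose instead that the arc is unforced, and that the pendulum is not at an equilibrium. The arc and its variation extend analytically to all times, with $\delta\xi\equiv0$. The affine function $\zeta\cos\theta$ vanishes whenever $\cos\theta=0$. By (10), it also vanishes whenever $\cos\theta=-1$.

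The quantity $\frac12K\dot\theta^2+m_bgl\cos\theta$ is conserved. So the pendulum either passes the bottom infinitely often, or moves on the separatrix and passes the horizontal twice. In both cases the affine function has two zeros. Thus $\zeta\cos\theta\equiv0$, and so $\zeta\equiv0$, a contradiction. ∎
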